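\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problemA}{Problem $\mathcal{A}$}
\newtheorem*{problemB}{Problem $\mathcal{B}$}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\DD}{\mathcal{D}}
\numberwithin{equation}{section}

\begin{document}

\title[Stabilization of a higher order Boussinesq system]
{A short proof of boundary stabilization for the linearized higher order Boussinesq system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Capistrano-Filho, Gallego and Pazoto proved that two boundary feedbacks
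exponentially stabilize a linearized fifth order Boussinesq system on any
bounded interval. We deduce their theorem, including existence and smoothing,
from one application of Green's formula in an explicit weighted inner product.
The constants are explicit, and either feedback alone is enough. The same
identity leads to global existence and exponential decay for the nonlinear
system, for small data in $L^2$ and for small data in $H^3$ that satisfy the
boundary conditions. The latter result is a corrected form of the
well-posedness theorem of the same authors.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the problem}
Boussinesq systems model long water waves of small amplitude. Unlike the
Korteweg--de Vries (KdV) equation, they let the waves travel in both directions
\cite{BCS}. Starting from a higher order model of Olver \cite{Olver},
Capistrano-Filho, Gallego and Pazoto \cite{CGP} studied the system
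\begin{equation}\label{nonlin}
\begin{cases}
\eta_t+u_x-au_{xxx}+bu_{xxxxx}+a_1(\eta u)_x+a_2(\eta u_{xx})_x=0,\\
u_t+\eta_x-a\eta_{xxx}+b\eta_{xxxxx}+a_1uu_x+a_3(\eta\eta_{xx})_x+a_4u_xu_{xx}=0,\\
(\eta,u)(\cdot,0)=(\eta_0,u_0),
\end{cases}
\end{equation}
for $0<x<L$ and $t>0$, under the boundary conditions
\begin{equation}\label{bc}
\begin{cases}
\eta=\eta_x=u=u_x=0 & \text{at } x=0 \text{ and } x=L,\\
u_{xx}=-\alpha_1\eta_{xx} & \text{at } x=0,\\
u_{xx}=\alpha_2\eta_{xx} & \text{at } x=L.
\end{cases}
\end{equation}
In this paper the unknowns are real, $L,a,b>0$, the coefficients
$a_1,\dots,a_4$ are arbitrary real numbers, and $\alpha_1,\alpha_2\ge0$.
The linearization of \eqref{nonlin} at zero is
\begin{equation}\label{lin}
\begin{cases}
\eta_t+Pu=0,\quad u_t+P\eta=0,\\
(\eta,u)(\cdot,0)=(\eta_0,u_0),
\end{cases}
\qquad P:=\partial_x-a\partial_x^3+b\partial_x^5.
\end{equation}

Under \eqref{lin} and \eqref{bc}, the energy $E=\frac12\int_0^L(\eta^2+u^2)\,dx$
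is dissipated only through the values of $\eta_{xx}$ at the end points. Under
\eqref{nonlin}, its derivative also contains cubic terms of either sign. This
leads to the two problems considered in \cite{CGP}.

\begin{problemA}
Is the linear system \eqref{lin}, \eqref{bc} exponentially stable, and at what rate?
\end{problemA}

\begin{problemB}
For which initial data, and for how long, can one solve \eqref{nonlin}, \eqref{bc}?
\end{problemB}

\subsection{Some previous results}
Exponential stability for all $L>0$ and $\alpha_1,\alpha_2>0$ is
\cite[Theorem 1.2]{CGP}; we use the numbering of the arXiv version. The proof
follows the compactness--uniqueness method, used in \cite{Rosier} for KdV and in
\cite{PR,CPR} for the third order KdV--KdV system. A semigroup is constructed
with the help of the adjoint operator. Three multiplier estimates and a
compactness argument then reduce the theorem to an overdetermined eigenvalue
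problem. That problem is settled by taking a Fourier transform, locating the
roots of a quintic, and applying two lemmas of dos Santos, da Silva and
Vasconcellos \cite{SSV} on entire functions and M\"obius transformations. The
argument gives no value for the decay rate.

The work closest to ours uses Lyapunov functionals, in the manner of Komornik
and Zuazua \cite{KZ}. Capistrano-Filho, Chentouf, Gonzalez Martinez and Mu\~noz
\cite{CCGM1} stabilized the linearized KdV--KdV system with a delayed feedback,
for $L<\sqrt3\,\pi$, by adding to the energy small multiples of
$\int_0^Lx\eta u\,dx$ and of a delay term. They treat small solutions of the
nonlinear KdV--KdV system in \cite{CCGM2}. Bautista, Capistrano-Filho, Chentouf
and Sierra Fonseca \cite{BCCS} applied the Lyapunov method to a linear fifth
order system with delay. Their third order term has the sign opposite to that in
\eqref{lin}, and their interval must be short enough.

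These results do not contain \cite[Theorem 1.2]{CGP}, but their method can be
adapted to it. With the delay removed, the method consists of an energy
identity, the determination of the adjoint and a proof of its dissipativity, an
identity for the multipliers $(xu,x\eta)$, a smoothing estimate based on bounds
for the boundary traces, and the choice of a small parameter in the Lyapunov
functional.

For scalar equations of odd order, weighted energy estimates go back to Kato
\cite{Kato}. On bounded intervals they give global existence and decay of small
solutions; see Faminskii and Larkin \cite{FL} and, for general nonlinearities,
Faminskii \cite{Fam}.

\subsection{Main results and comments}
Write $U=(\eta,u)$, $\HH^s=[H^s(0,L)]^2$ and $\HH^s_0=[H^s_0(0,L)]^2$. The usual
norm of $\HH^s$ is $\|\cdot\|_s$, and $(\cdot,\cdot)$ is the inner product of
$X_0:=[L^2(0,L)]^2$. For $s=3$ and $s=5$ we use the closed subspace
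\[
X_s:=\{U\in\HH^s:\ U \text{ satisfies \eqref{bc}}\}
\]
of $\HH^s$. Finally, put
\[
\kappa:=\frac1L\Big(\frac{\alpha_1}{1+\alpha_1^2}+\frac{\alpha_2}{1+\alpha_2^2}\Big),
\qquad
Q(U):=\int_0^L\big(|U|^2+3a|U_x|^2+5b|U_{xx}|^2\big)\,dx,
\]
so that $Q^{1/2}$ is a norm equivalent to $\|\cdot\|_2$.

Our main purpose is to give a short proof of the following answer to
Problem~$\mathcal A$.

\begin{theorem}\label{main}
Let $L,a,b>0$, and let $\alpha_1,\alpha_2\ge0$ be not both zero. For every
$U_0\in X_0$, the problem \eqref{lin}, \eqref{bc} has a unique mild solution
$U\in C([0,\infty);X_0)$. It belongs to $L^2(0,\infty;\HH^2_0)$ and satisfies
\begin{equation}\label{decay}
\|U(t)\|_0\le\sqrt3\,e^{-\kappa t/3}\|U_0\|_0\quad(t\ge0),
\qquad
\int_0^\infty Q(U(t))\,dt\le\frac{3}{2\kappa}\|U_0\|_0^2.
\end{equation}
\end{theorem}

This contains \cite[Theorem 1.2]{CGP}. It also allows one of the gains to
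vanish, which answers Question~$\mathcal C$ of that paper.

The proof uses the quadratic form $\int_0^L(\eta^2+u^2-2m\eta u)\,dx$ with $m$
affine. This is a functional of the kind found in \cite{CCGM1,BCCS}, and the
underlying multipliers already serve in \cite{CGP} to prove smoothing. The
simplification lies in how the form is used. We read the end values of $m$ off
the boundary conditions, so there is no parameter to adjust. We take the form as
the square of the norm \emph{before} constructing the semigroup, so one identity
gives dissipativity, decay and smoothing together. The same identity gives the
range condition by a dimension count. Compactness and spectral analysis are thus
avoided, and so are the adjoint, the separate energy identity and the trace
estimates.

Concerning Problem~$\mathcal B$, \cite[Theorem 1.1]{CGP} asserts well-posedness
on $[0,T]$ for data in a space $\overline X_3\subset\HH^3$ that are small in
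terms of $T$. That statement cannot hold literally, because the boundary
conditions defining $\overline X_3$ differ from \eqref{bc}; the Appendix gives a
counterexample. We prove it with $X_3$ in place of $\overline X_3$, and with
constants independent of $T$.

\begin{theorem}\label{mainNL}
Assume the hypotheses of Theorem \ref{main}, and let $s\in\{0,3\}$. There are
$\rho,C>0$ such that, for every $U_0\in X_s$ with $\|U_0\|_s\le\rho$, the
problem \eqref{nonlin}, \eqref{bc} has a solution
\[
U\in C([0,\infty);X_s)\cap L^2(0,\infty;\HH^{s+2})
\]
in the sense of Definition \ref{defsol}, and
\[
\|U(t)\|_s\le Ce^{-\kappa t/6}\|U_0\|_s\qquad(t\ge0).
\]
For each $T>0$, it is the only solution in $C([0,T];X_0)\cap L^2(0,T;\HH^2_0)$.
\end{theorem}

For small data, the case $s=0$ answers Questions $\mathcal A$ and $\mathcal E$
of \cite{CGP}.

Section \ref{secLin} contains the whole proof of Theorem \ref{main}.
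Theorem \ref{mainNL} is proved in Section \ref{secNL}. Section \ref{secCom}
discusses the hypotheses, and the Appendix deals with $\overline X_3$.

\section{Well-posedness and exponential stability: Linear system}\label{secLin}

Let $A(\eta,u):=-(Pu,P\eta)$, with domain $D(A)=X_5$. Then \eqref{lin},
\eqref{bc} reads $U_t=AU$, $U(0)=U_0$. As usual, a \emph{mild solution} is a
continuous $X_0$-valued function such that $\int_0^tU\in D(A)$ and
$U(t)=U_0+A\int_0^tU$ for all $t$.

We use the Lumer--Phillips theorem in the following form
\cite[Sections II.3 and II.6]{EN}. \emph{Let $A$ be a densely defined operator
in a Hilbert space $H$, with $(AU,U)_H\le0$ on $D(A)$ and $I-A$ onto. Then $A$
generates a strongly continuous contraction semigroup $S(t)$. For $U_0\in H$,
the function $S(t)U_0$ is the unique mild solution on any interval $[0,T]$. For
$U_0\in D(A)$, it takes values in $D(A)$, is of class $C^1$ in $H$, and
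satisfies $U_t=AU$.}

\subsection{A weighted inner product}
Let $m$ be the affine function with
\[
m(0)=-\frac{\alpha_1}{1+\alpha_1^2},\qquad m(L)=\frac{\alpha_2}{1+\alpha_2^2}.
\]
Then $m'=\kappa>0$, and $|m|\le\frac12$ on $[0,L]$. Set
\[
M(\eta,u):=(\eta-mu,\;u-m\eta),\qquad (U,V)_M:=(MU,V).
\]
Since $M$ is a symmetric matrix with eigenvalues $1\pm m$, this is an inner
product on $X_0$, and
\begin{equation}\label{equiv}
\tfrac12\|U\|_0^2\le\|U\|_M^2\le\tfrac32\|U\|_0^2 .
\end{equation}

\begin{lemma}\label{key}
Every $U=(\eta,u)\in X_5$ satisfies
\begin{equation}\label{identity}
2(AU,U)_M+\kappa Q(U)=-b\alpha_1\eta_{xx}(0)^2-b\alpha_2\eta_{xx}(L)^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
For $f,g\in H^5\cap H^2_0$, integration by parts gives
$\int_0^L(gPf+fPg)\,dx=b\,[f_{xx}g_{xx}]_0^L$, since every other boundary term
contains one of $f,f_x,g,g_x$. Thus, for $V=(\varphi,\psi)\in\HH^5\cap\HH_0^2$,
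we have Green's formula
\[
(AU,V)+(U,AV)=-b\,\big[u_{xx}\varphi_{xx}+\eta_{xx}\psi_{xx}\big]_0^L .
\]
Take $V=MU$. As $m$ is affine, Leibniz's rule gives
\[
AMU=MAU+\kappa\,(U-3aU_{xx}+5bU_{xxxx}),
\]
so the left side of Green's formula is $2(AU,U)_M+\kappa Q(U)$. At the end
points $U_x=0$, hence $V_{xx}=MU_{xx}$, and the expression in brackets is
\[
2\eta_{xx}u_{xx}-m\,(\eta_{xx}^2+u_{xx}^2).
\]
By \eqref{bc} and the choice of $m$, it equals $\alpha_2\eta_{xx}^2$ at $x=L$
and $-\alpha_1\eta_{xx}^2$ at $x=0$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\

\smallskip
\noindent\textbf{Step 1: \emph{Existence and uniqueness.}}
The operator $A$ is densely defined, and it is dissipative for $(\cdot,\cdot)_M$
by Lemma \ref{key}. To see that $I-A$ is onto, fix $F\in X_0$. The equation
$U+(Pu,P\eta)=F$ is a system of two linear ordinary differential equations of
order five. Its solutions in $\HH^5$ form an affine space of dimension ten, on
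which \eqref{bc} imposes ten linear equations. The associated homogeneous system
has only the zero solution, because $U\in X_5$ and $U=AU$ imply
$\|U\|_M^2=(AU,U)_M\le0$. Hence the ten equations can be solved. The
Lumer--Phillips theorem now provides the unique mild solution $U(t)=S(t)U_0$.

\smallskip
\noindent\textbf{Step 2: \emph{Decay and smoothing.}}
If $U_0\in X_5$, then \eqref{identity} and \eqref{equiv} give
\[
\frac{d}{dt}\|U\|_M^2\le-\kappa Q(U)\le-\frac{2\kappa}{3}\|U\|_M^2 .
\]
Therefore $\|U(t)\|_M\le e^{-\kappa t/3}\|U_0\|_M$ and
$\kappa\int_0^\infty Q(U)\,dt\le\|U_0\|_M^2$, and \eqref{decay} follows from
\eqref{equiv}. A general $U_0\in X_0$ is a limit of data in $X_5$. By
\eqref{decay} applied to differences, the corresponding solutions converge to
$S(\cdot)U_0$ uniformly in $X_0$ and in $L^2(0,\infty;\HH^2_0)$. So
\eqref{decay} passes to the limit. \qed

\section{Well-posedness and exponential stability: Nonlinear system}\label{secNL}

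Lemma \ref{key} controls two derivatives of $U$, and so it allows source terms
in $\HH^{-2}$. This is enough to handle the nonlinearity of \eqref{nonlin}. The
rest of the argument is a familiar scheme: higher regularity comes from
differentiation in time and interpolation, as in \cite{BSZ}, and the solution is
a fixed point in a space with an exponential weight, as in \cite{PR}. Constants
may depend on $L$, on the coefficients and on the gains, but not on time.

In this section we also apply the differential expression $A$ to distributions.
For an integer $k\ge-2$ and $W\in X_0$,
\begin{equation}\label{reg}
AW\in\HH^k\quad\Longrightarrow\quad
W\in\HH^{k+5}\ \text{ and }\ \|W\|_{k+5}\le C\big(\|AW\|_k+\|W\|_0\big).
\end{equation}
Indeed, if $f\in H^j$ and $Pf\in H^k$, the relation
$b\,\partial_x^5f=Pf-f_x+af_{xxx}$ shows that $f\in H^{\min(k+5,\,j+2)}$.
Iterating from $j=0$ gives the regularity, and the closed graph theorem gives
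the bound.

For $U=(\eta,u)$ and $V=(\varphi,\psi)$, put
\[
B(U,V):=-\partial_x\Big(a_1\eta\psi+a_2\eta\psi_{xx},\ \
\frac{a_1}{2}u\psi+a_3\eta\varphi_{xx}+\frac{a_4}{2}u_x\psi_x\Big).
\]
Then \eqref{nonlin} reads $U_t=AU+B(U,U)$.

\begin{definition}\label{defsol}
Let $U_0\in X_0$ and $F\in L^2(0,T;\HH^{-2})$. A solution on $[0,T]$ of
\begin{equation}\label{forced}
U_t=AU+F,\qquad U(0)=U_0,
\end{equation}
with the boundary conditions \eqref{bc}, is a function $U\in C([0,T];X_0)$ such
that, for all $t\in[0,T]$,
\[
W(t):=\int_0^tU(\sigma)\,d\sigma\in X_3,\qquad
U(t)=U_0+AW(t)+\int_0^tF(\sigma)\,d\sigma\quad\text{in }\HH^{-2}.
\]
A solution of \eqref{nonlin}, \eqref{bc} is a function
$U\in C([0,T];X_0)\cap L^2(0,T;\HH^2_0)$ that solves \eqref{forced} with
$F=B(U,U)$. This source is admissible by Lemma \ref{bilinear} below. A solution
on $[0,\infty)$ is a solution on every $[0,T]$.
\end{definition}

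For $U\in C([0,T];X_3)$, the definition says that the equation holds in the
sense of distributions and that $U(0)=U_0$; the conditions \eqref{bc} then hold
at every time. For $F=0$, it is the definition of a mild solution, by
\eqref{reg} with $k=0$. In particular, \eqref{forced} has at most one solution
on $[0,T]$.

\subsection{The linear system with a source}
Let $\nu=\kappa/6$. For $s\in\{0,3,5\}$ define the Banach spaces
\begin{align*}
Y_s&:=\big\{U:\ e^{\nu t}U\in C_b([0,\infty);X_s)\cap L^2(0,\infty;\HH^{s+2}\cap\HH^2_0)\big\},\\
Z_s&:=\big\{F:\ e^{\nu t}F\in L^2(0,\infty;\HH_0^{s-2})\big\},
\end{align*}
where $C_b$ denotes bounded continuous functions and $\HH_0^{-2}$ means
$\HH^{-2}$. Their norms are
\[
\|U\|_{Y_s}=\sup_{t\ge0}e^{\nu t}\|U(t)\|_s+\|e^{\nu t}U\|_{L^2(0,\infty;\HH^{s+2})},
\qquad
\|F\|_{Z_s}=\|e^{\nu t}F\|_{L^2(0,\infty;\HH^{s-2})}.
\]
The space $\DD:=[C_c^\infty((0,L)\times(0,\infty))]^2$ is dense in each $Z_s$.

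\begin{proposition}\label{source}
Let $s\in\{0,3,5\}$, $U_0\in X_s$ and $F\in Z_s$. Then \eqref{forced} has a
solution $U=\Lambda(U_0,F)\in Y_s$, and
\begin{equation}\label{linest}
\|U\|_{Y_s}\le K\big(\|U_0\|_s+\|F\|_{Z_s}\big)
\end{equation}
with $K$ independent of $U_0$ and $F$.
\end{proposition}

\begin{proof}
\emph{The case $s=0$.} For $U_0\in X_5$ and $F\in\DD$, the formula
\begin{equation}\label{duhamel}
U(t)=S(t)U_0+\int_0^tS(t-\sigma)F(\sigma)\,d\sigma
\end{equation}
gives a classical solution. Since $M$ is bounded on $\HH^2_0$, Lemma \ref{key}
yields
\[
\frac{d}{dt}\|U\|_M^2+\kappa Q(U)\le2(F,MU)\le\frac\kappa4Q(U)+C\|F\|_{-2}^2 .
\]
By \eqref{equiv} we have $2\nu\|U\|_M^2\le\frac\kappa2Q(U)$, and so
\[
\frac{d}{dt}\big(e^{2\nu t}\|U\|_M^2\big)+\frac\kappa4e^{2\nu t}Q(U)
\le Ce^{2\nu t}\|F\|_{-2}^2 .
\]
Integration gives \eqref{linest}. By density, $(U_0,F)\mapsto U$ extends to a
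bounded linear map $\Lambda:X_0\times Z_0\to Y_0$. Along an approximating
sequence the primitives $W(t)$ converge in $\HH^3$, by \eqref{reg} with $k=-2$.
Hence $\Lambda(U_0,F)$ satisfies Definition \ref{defsol}. For $U_0\in X_0$ and
$F\in\DD$ it is still given by \eqref{duhamel}.

\smallskip
\emph{The case $s=5$.} By density we may take $F\in\DD$. Applying $A$ to
\eqref{duhamel} gives $AU=\Lambda(AU_0,AF)$. By the first case,
\[
\|U\|_{Y_0}+\|AU\|_{Y_0}\le C\big(\|U_0\|_5+\|F\|_{Z_5}\big).
\]
Now use \eqref{reg} with $k=0$ and $k=2$.

\smallskip
\emph{The case $s=3$.} For complex interpolation on $(0,L)$ with $\theta=3/5$,
one has \cite[Chapter 1, Sections 9, 11 and 12]{LM}
\begin{gather*}
[L^2,H^5_0]_\theta=H^3_0,\qquad [H^{-2},H^3_0]_\theta=H^1_0,\\
[L^2,H^5]_\theta=H^3,\qquad [H^2,H^7]_\theta=H^5 .
\end{gather*}
Also $[L^2(E_0),L^2(E_1)]_\theta=L^2([E_0,E_1]_\theta)$ for functions of time
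with values in a Banach couple $(E_0,E_1)$ \cite[Theorem 5.1.2]{BL}. By the first
two cases, $\Lambda$ is bounded from $X_0\times Z_0$ to $Y_0$ and from
$\HH^5_0\times Z_5$ to $Y_5$. Interpolate the bounds for $e^{\nu t}U(t)$ at each
fixed $t$, and separately the $L^2$ bounds in time. This gives \eqref{linest}
with $s=3$ on $\HH^3_0\times Z_3$. Smooth compactly supported data are dense in
that space, and their solutions lie in $Y_5\subset Y_3$. Thus $\Lambda$ maps
$\HH^3_0\times Z_3$ boundedly into $Y_3$.

Finally, $X_3$ is the direct sum of its closed subspace $\HH^3_0$ and the plane
spanned by
\[
x^2(L-x)^3\,(1,-\alpha_1)\qquad\text{and}\qquad x^3(L-x)^2\,(1,\alpha_2).
\]
This plane lies in $X_5$ and all norms on it are equivalent, so it is covered by
the case $s=5$.
\end{proof}

\subsection{The nonlinear terms}

\begin{lemma}\label{bilinear}
There is a constant $K$ such that, for $s\in\{0,3\}$ and $U,V\in Y_s$, we have
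$B(U,V)\in Z_s$ and
\begin{equation}\label{bilest}
\|B(U,V)\|_{Z_s}\le K\|U\|_{Y_s}\|V\|_{Y_s}.
\end{equation}
The same holds, with the same $K$, when $(0,\infty)$ is replaced by any interval
$(0,\tau)$.
\end{lemma}

\begin{proof}
The components of $B(U,V)$ are linear combinations of $(fg)_x$, $(fg_{xx})_x$
and $(f_xg_x)_x$, where $f$ is a component of $U$ and $g$ is a component of $V$.

Let $s=0$. Since $\|\phi_x\|_{L^\infty}\le C\|\phi\|_{H^2}$, we have
$\|h_x\|_{H^{-2}}\le C\|h\|_{L^1}$. Together with the inequality
$\|U\|_1^2\le C\|U\|_0\|U\|_2$, this gives
\[
\|B(U,V)\|_{-2}\le C\big(\|U\|_0\|V\|_2+\|U\|_1\|V\|_1\big)
\le C\big(\|U\|_0\|V\|_2+\|U\|_2\|V\|_0\big).
\]

Let $s=3$. Since $H^2(0,L)$ is an algebra,
\[
\|B(U,V)\|_1\le C\|U\|_3\|V\|_5 .
\]
For almost every $t$, both $U(t)$ and $V(t)$ lie in $\HH^5\cap\HH^2_0$. After
expansion, each term of $B(U,V)$ is a multiple of
$\partial_x^if\,\partial_x^jg$ with $i+j\le3$. One factor has order at most one
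and therefore vanishes at both end points. So $B(U,V)\in\HH^1_0$ for almost
every $t$.

In both cases, multiply by $e^{\nu t}$ and take the $L^2$ norm in time.
\end{proof}

\subsection{Proof of Theorem \ref{mainNL}}
Choose $K$ so that \eqref{linest} and \eqref{bilest} hold for both $s=0$ and
$s=3$. Put $\rho=1/(8K^3)$ and $r=2K\|U_0\|_s$, so that $K^2r\le\frac14$. On the
closed ball of radius $r$ in $Y_s$, the map $\Gamma U:=\Lambda(U_0,B(U,U))$
satisfies
\begin{gather*}
\|\Gamma U\|_{Y_s}\le\frac r2+K^2r^2\le r,\\
\|\Gamma U-\Gamma V\|_{Y_s}\le2K^2r\,\|U-V\|_{Y_s}\le\frac12\|U-V\|_{Y_s}.
\end{gather*}
Its fixed point $U$ is a global solution with
$\|U\|_{Y_s}\le2K\|U_0\|_s$. This gives the stated regularity and decay.

Let $U+V$ be any solution on $[0,T]$ with the same datum. Then $V$ solves
\eqref{forced} with zero datum and source $B(U,V)+B(V,U)+B(V,V)$. Let $d(\tau)$
be the $Y_0$ norm of $V$ computed on $[0,\tau]$. Replacing the source by zero
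after time $\tau$ does not change the solution on $[0,\tau]$, by uniqueness for
\eqref{forced}. Since $\|U\|_{Y_0}\le r$, the estimates \eqref{linest} and
\eqref{bilest} give
\[
d(\tau)\le K^2\big(2r+d(\tau)\big)d(\tau)\le\tfrac12d(\tau)+K^2d(\tau)^2 .
\]
So for each $\tau$, either $d(\tau)=0$ or $d(\tau)\ge1/(2K^2)$. As $d$ is
continuous and $d(0)=0$, we conclude that $V=0$. \qed

\section{Further comments and open problems}\label{secCom}

\noindent$\bullet$ \textit{\textbf{The feedback gains.}}
If $\alpha_1=\alpha_2=0$, then $m=0$ and $\kappa=0$. Step 1 of the proof of
Theorem \ref{main} is unchanged, and \eqref{identity} shows that the energy is
conserved. For nonnegative gains, the condition $\alpha_1+\alpha_2>0$ is
therefore necessary and sufficient for exponential stability of the linear
system. We do not claim that the rate $\kappa/3$ is optimal, since only the
first term of $Q$ was used to obtain it.

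\medskip
\noindent$\bullet$ \textit{\textbf{The sign of the third order term.}}
No restriction on $L$ arises because $a>0$, as in \cite{CGP}, makes all three
terms of $Q$ nonnegative. Identity \eqref{identity} also holds for $a<0$, which
is the sign considered in \cite{BCCS}, but $Q$ may then be indefinite.

\begin{question}
When $a<0$, for exactly which lengths is \eqref{lin}, \eqref{bc} exponentially
stable?
\end{question}

\noindent$\bullet$ \textit{\textbf{Large data.}}
The proof of Lemma \ref{bilinear} gives $|(B(U,U),U)_M|\le C\|U\|_0\,Q(U)$ on
$X_5$. This bound is absorbed by the term $\kappa Q(U)$ in \eqref{identity} only
when $\|U\|_0$ is small. Our argument thus leaves open the following part of the
questions in \cite{CGP}.

\begin{question}
Does \eqref{nonlin}, \eqref{bc} have global solutions for large data, and do
they tend to zero?
\end{question}

\section{Appendix}

Theorem 1.1 of \cite{CGP} is stated in the space
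\[
\overline X_3=\{(\eta,u)\in\HH^3\cap\HH^2_0:\ \eta_{xx}(0)=u_{xx}(L)=0\}.
\]
It asserts that every sufficiently small $U_0\in\overline X_3$ gives rise to a
solution of \eqref{nonlin}, \eqref{bc} in $C([0,T];\overline X_3)$.

All the traces in \eqref{bc} are continuous on $\HH^3$. Hence, if
$U\in C([0,T];\HH^3)$ satisfies \eqref{bc} for almost every $t$, or only after
integration in time, then $U(0)\in X_3$. Now take
\[
\eta_0=0,\qquad u_0=\varepsilon x^2(L-x)^3,\qquad\varepsilon\ne0 .
\]
This datum lies in $\overline X_3$ and can be made arbitrarily small. It does
not lie in $X_3$, because
\[
u_0''(0)+\alpha_1\eta_0''(0)=2\varepsilon L^3\ne0 .
\]
So no solution in $C([0,T];\HH^3)$ starts from it.

The change of space in Theorem \ref{mainNL} is therefore forced. By that theorem
and the observation above, a datum that is small in $\HH^3$ gives rise to a
solution in $C([0,T];\HH^3)$ if and only if it belongs to $X_3$. Every other
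small datum in $\overline X_3$ still has a unique global solution in the class
given by the case $s=0$.

\end{document}
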